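# Penalties Invert the Bellman Equation in Every MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Letcher et al. showed that $Q$-values for $n=|\mathcal S|$ diverse goals determine the transition kernel $P$ of almost every finite MDP. For goal-conditioned policies their theorem has exceptions, and its error bound contains an uncontrolled condition number. We remove both drawbacks by using goals that subtract a penalty from an arbitrary base task. Optimal $Q$-values for any $n-1$ goals of the form "avoid state $g$" determine *every* finite MDP at *every* discount factor, and no smaller goal set does. The condition number is at most $1/(1-\gamma)$ for any base task and a class of agents that includes optimal and entropy-regularised ones. It is at most $1+\gamma$ for optimal agents with no base task. Both resulting error bounds are minimax optimal, including the leading constant. On arbitrary state spaces, localised penalties identify every stochastic kernel under goal-conditioned policies. For Lipschitz densities on $[0,1]^d$, $L$ goals achieve the optimal rate $L^{-1/d}$.

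## 1 Introduction

**Motivation.** A world model extracted from an agent is useful only if it can be trusted without first knowing the environment. The main theorem of Letcher, Richardson and Foerster [1, Theorem 1], also presented in the expanded paper [2, Section 4.1], recovers $P$ by inverting a matrix $M^\pi$ built from the agent's values. That matrix is invertible outside a null set of parameters, and $Q$-value errors are amplified by $\|(M^\pi)^{-1}\|_1$.

When all goals share one policy, this norm is under control. When each goal has its own policy, $M^\pi$ can be singular, and the norm is arbitrarily large nearby. For the same reason, the results of [1, 2] on continuous stochastic environments assume a shared policy, and [2, Section 4.2] leaves the goal-conditioned case open. We therefore ask:

1. *Does one fixed set of goals reveal every environment, even when the agent adapts its policy to each goal?*
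2. *Can the error be bounded independently of the environment?*

Both answers are yes if the goals are penalties. A sensible agent facing a new penalty loses no more than it would by ignoring it. This compares all of its policies with a single Markov chain, and we show that the comparison is enough to invert the Bellman equation.

**Contributions.**

1. *Finite MDPs.* An explicit goal set of the smallest possible size identifies every MDP, with no exceptional kernels, discount factors or entropy coefficients (Theorem 1(a)).
2. *Approximate recovery.* We bound the condition number independently of $P$, $|\mathcal S|$ and $|\mathcal A|$, and find the minimax error exactly to first order (Theorem 1(b, c)).
3. *Necessity.* Such a guarantee fails for generic goals, and it fails for all goals if policies are unrestricted (Proposition 1).
4. *Continuous MDPs.* We identify arbitrary stochastic kernels under goal-conditioned policies (Theorem 2) and obtain the optimal rate for finitely many goals (Theorem 3).

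**Limitations.** The generic theorem of [1] allows any diverse goals and any policy. Ours restricts both in exchange for a guarantee in every environment. Our results are theoretical and do not address the cost of learning the $Q$-values.

## 2 Problem Setting

We follow [1], with $n=|\mathcal S|\ge2$ and $m=|\mathcal A|$ when these sets are finite. Measures are row vectors and functions are column vectors, so $\mu f=\int f\,d\mu$. Inequalities are entrywise, and $\|\mu\|_1$ is the total mass of $|\mu|$.

**Goal-conditioned RL.** Fix an MDP $(\mathcal S,\mathcal A,P,\gamma)$ with $\gamma\in[0,1)$, and write $P_{sa}=P(\cdot\mid s,a)$. A goal $g$ is a bounded measurable reward $r_g$ on the landing state. The agent's values satisfy

$$Q_g(s,a)=P_{sa}M_g,\qquad M_g:=r_g+\gamma V_g. \tag{1}$$

Here $V_g$ is computed from $Q_g$ by a known *backup*. This is either evaluation of a policy, $V_g(s)=\pi_g(\cdot\mid s)Q_g(s,\cdot)$, or regularised maximisation [3],

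$$V_g(s)=\sup_{p\in\Delta(\mathcal A)}\big\{p\,Q_g(s,\cdot)-\Omega_s(p)\big\}, \tag{2}$$

where $\Omega_s:\Delta(\mathcal A)\to[0,\infty]$ has minimum $0$. Taking $\Omega=0$ gives an *optimal* agent. Taking $\Omega_s(p)=\alpha\,\mathrm{KL}(p\,\|\,\mathrm{uniform})$ gives the soft values of an *entropy-regularised* agent. All these backups are monotone, commute with adding constants, and are 1-Lipschitz in the supremum norm.

We assume that values are bounded and measurable, and that for the base task below the supremum in (2) is attained by a measurable policy. This is automatic for optimal and entropy-regularised agents with finite $\mathcal A$.

**Penalty goals and avoidance goals.** Let $r_0$ be any base reward and $\mathcal F$ a family of bounded measurable functions $f\ge0$. The *penalty goals* are $r_0$ and $r_f=r_0-f$ for $f\in\mathcal F$. On a finite space we take $\mathcal F=\{\delta_g:g\in\mathcal S\}$ and index the penalties by $g$.

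When $r_0=0$ we speak of *avoidance goals*. Then $Q_0=V_0=0$ is known in advance, and the base task is not counted as a goal.

**Responsive agents.** An agent is *responsive* if there is a policy $\pi_0$ such that

$$0\le V_0(s)-V_f(s)\le \pi_0(\cdot\mid s)\big(Q_0(s,\cdot)-Q_f(s,\cdot)\big)\qquad\forall s,f. \tag{3}$$

This condition involves only the values, so it can be checked without knowing $P$. By Lemma 1, it holds for:

- every agent of the form (2), with any base task;
- every unconditional policy, with any base task;
- for avoidance goals and finite $\mathcal A$, every goal-conditioned policy with $V_f(s)\ge\frac1m\sum_aQ_f(s,a)$ for all $s,f$, such as a softmax of its own $Q$-values.

**Value differences.** Put $D_f:=M_0-M_f=f+\gamma(V_0-V_f)$, and let $P^{\pi_0}$ be the state transition kernel of $\pi_0$. Equations (1) and (3) give

$$Q_0(s,a)-Q_f(s,a)=P_{sa}D_f,\qquad f\le D_f\le f+\gamma P^{\pi_0}D_f. \tag{4}$$

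On a finite space, define the matrix $D(s,g)=D_g(s)$ and the row vector $Z_{sa}(g)=Q_0(s,a)-Q_g(s,a)$. Then $Z_{sa}=P_{sa}D$. For avoidance goals, $D=-(M^\pi)^\top$ in the notation of [1].

## 3 Main Results

**Notation.** As in [1], $P\Leftrightarrow Q$ means that $P$ is the only kernel satisfying (1) with the given values. The norm $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum. For avoidance goals, $\|D^{-1}\|_\infty$ is therefore the condition number $\|(M^\pi)^{-1}\|_1$ of [1].

Values are *$\epsilon$-approximate* if, for all $s,a$,

$$\sum_{f\in\mathcal F}\Big(|\hat Q_f(s,a)-Q_f(s,a)|+|\hat Q_0(s,a)-Q_0(s,a)|\Big)\le\epsilon .$$

The error on the base task is counted once per penalty. For avoidance goals we take $\hat Q_0=0$, which recovers the definition in [1]. We obtain $\hat V$ from $\hat Q$ by the agent's backup, and then $\hat D$ and $\hat Z$ as above.

### 3.1 Finite Space

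Table 1: Guarantees for finite stochastic MDPs.

| | Goals | Agent | Recovery holds for | Condition number |
|---|---|---|---|---|
| [1, 2] | Diverse | Goal-conditioned | Almost every MDP | Unbounded |
| [1, 2] | State goals | Unconditional | Every MDP | $\le1+\gamma$ |
| Theorem 1 | Penalty | Goal-conditioned, responsive | **Every MDP** | $\le1/(1-\gamma)$ |
| Theorem 1 | Avoidance | Goal-conditioned, optimal | **Every MDP** | $\le1+\gamma$ |

#### 3.1.1 Stochastic Setting

**Theorem 1 (Finite).** *Consider any finite MDP, any base reward and any responsive agent.*

*(a) If $Q$-values are **exact**, any $n$ of the $n+1$ penalty goals give $P\Leftrightarrow Q$. In particular, any $n-1$ avoidance goals do. If some $P_{sa}$ has full support, no set of $n-2$ goals of any kind does.*

*(b) The matrix $D$ is invertible, with $\|D^{-1}\|_\infty\le\kappa$ for $\kappa=1/(1-\gamma)$. For an optimal agent with avoidance goals, one may take $\kappa=1+\gamma$. If $Q$-values are $\epsilon$-**approximate** and $\kappa\gamma m\epsilon<1$, then $\hat P_{sa}=\hat Z_{sa}\hat D^{-1}$ is well defined and*

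$$\|\hat P_{sa}-P_{sa}\|_1\le\frac{\kappa(1+\gamma m)\,\epsilon}{1-\kappa\gamma m\epsilon}\qquad\forall s,a.$$

*(c) Both constants are **sharp**. Fix $m\ge2$, $\gamma\in(0,1)$ and $0<\kappa<1/(1-\gamma)$. There are a state space and a base reward such that, for all $\epsilon\le(1-\gamma)/(2m)$, every estimator given $\epsilon$-approximate optimal $Q$-values has worst-case error at least*

$$\frac{\kappa(1+\gamma m)\,\epsilon}{1+\kappa\gamma m\epsilon}.$$

*For avoidance goals and $n=4m+7$, the same holds with $\kappa=1+\gamma$.*

Proof in Appendices A.1–A.3.

The count $n-1$ also appears in [1, Theorem 3], for generic rewards whose exceptional set depends on the MDP. In part (a), one goal set serves all MDPs.

For optimal agents with avoidance goals, parts (b) and (c) give the worst-case minimax error

$$(1+\gamma)(1+\gamma m)\,\epsilon+O(m^2\epsilon^2),$$

which grows with neither the horizon nor the number of states. The lower bounds stated in [1] and [2] are $(1+\gamma)\epsilon$ and $(1+\gamma)\epsilon/2$. Part (c) shows that the factor $1+\gamma m$ in their upper bounds is necessary.

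#### 3.1.2 Sparse Setting

Recovering one transition requires only the penalties at its possible successors.

**Corollary 1 (Local).** *Suppose $P_{sa}$ is known to be supported on $X\subseteq\mathcal S$. For a responsive agent, the goals $r_0$ and $r_0-\delta_g$, $g\in X$, determine $P_{sa}$. The bound of Theorem 1(b) holds with $\kappa=1/(1-\gamma)$, using the submatrix $\hat D_{XX}$ and measuring $\epsilon$ on these goals only.*

Proof in Appendix A.4.

#### 3.1.3 Necessity of Restrictions

Theorem 1 restricts both the goals and the agent. Neither restriction can simply be dropped.

**Proposition 1.**

*(a) **Generic goals.** Let $n\ge12$ and $m\ge2$. For almost every set of $n$ goals and all $\gamma$ sufficiently close to $1$, some MDP is not determined by its optimal $Q$-values.*

*(b) **Arbitrary policies.** For every $\gamma\in[3/4,1)$ there is an MDP with $n=6$ and $m=4$ in which every goal set, even an infinite one, admits a goal-conditioned policy with $P\not\Leftrightarrow Q$.*

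Proof in Appendix A.5.

### 3.2 Continuous Space

Call $\mathcal F$ *order determining* if every finite signed measure $\mu$ with $\mu f\ge0$ for all $f\in\mathcal F$ is non-negative. On a finite space, $\{\delta_g\}$ is such a family.

**Theorem 2 (General).** *Consider any MDP on measurable state and action spaces, any base reward and any responsive agent. If $\mathcal F$ is order determining, then $P\Leftrightarrow Q$.*

*For Borel $\mathcal S\subseteq\mathbb R^d$ and any positive sequence $\sigma_k\to0$, the following families are order determining:*

*(a) Gaussians $\exp(-\|s-g\|^2/2\sigma_k^2)$, for $k\ge1$ and $g$ in a dense subset of $\mathbb R^d$;*

*(b) ball indicators $\mathbf 1[\|s-g\|<\sigma_k]$, for $k\ge1$ and $g\in\mathbb R^d$;*

*(c) indicators of half-open dyadic cubes.*

Proof in Appendix A.6.

The kernel need not be continuous or have a density. We use arbitrarily small widths, whereas the unconditional results of [1, 2] use a single width.

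With some regularity, finitely many goals give a quantitative guarantee. Let $\mathcal P_\Lambda$ be the set of kernels on $[0,1]^d$ with $m$ actions whose densities $p(s'\mid s,a)$ are $\Lambda$-Lipschitz in each of $s$ and $s'$, for the supremum norm.

**Theorem 3 (Finitely many goals).** *Consider an optimal or entropy-regularised agent.*

*(a) Partition $[0,1]^d$ into $L=k^d$ equal cubes $C$ and use the avoidance goals $-\mathbf 1_C$. From $\epsilon$-approximate $Q$-values, the estimator of Section 4 achieves, for every $P\in\mathcal P_\Lambda$,*

$$\|\hat P_{sa}-P_{sa}\|_1\le\frac{5\Lambda L^{-1/d}}{(1-\gamma)^2}+\frac{12m\epsilon}{1-\gamma}\qquad\forall s,a.$$

*(b) For any $L\ge1$ goals, even with exact $Q$-values, every estimator has worst-case error at least $c_d\min(1,\Lambda L^{-1/d})$ over $\mathcal P_\Lambda$, where $c_d>0$ depends only on $d$.*

Proof in Appendix A.7.

## 4 Method

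**Finite spaces.** We subtract each penalised value from the base value to form $\hat D$ and $\hat Z$, then solve $\hat P_{sa}\hat D=\hat Z_{sa}$. This is the inversion procedure of [1], applied to differences, and costs $O(n^3m)$ in total. With known supports of size $N$, Corollary 1 reduces the cost to $O(N^3)$ per state-action pair.

**Continuous spaces.** Let $s_C$ be the centre of cube $C$, and set $\hat D(C',C)=\hat D_C(s_{C'})$. For each $(s,a)$, solve the linear program

$$\hat p\in\operatorname*{argmin}_{p}\ \|p\hat D-\hat Z_{sa}\|_1 \tag{5}$$

over probability vectors $p$ on the cubes. The estimate $\hat P_{sa}$ spreads the mass $\hat p(C)$ uniformly over $C$.

## 5 Related Work

**World models from values.** The closest work is [1, 2], from which we take the problem, the linear system (1) and the perturbation step in Theorem 1(b). Nangue Tasse et al. [4] earlier proposed solving Bellman equations across goals, including within a known neighbourhood as in Corollary 1. Their analysis concerns deterministic environments, as does the recovery result of Adamczyk [5].

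**World models from policies.** Richens et al. [6] and Cifuentes [7] extract dynamics from policies for sequential goals. Batra [8] classifies the kernels that share optimal actions for all rewards in a class. These works do not observe numerical values.

**Successor representations and value equivalence.** With an unconditional policy, $D$ is the successor representation [9], whose invertibility is standard [10]. Proposition 2 below needs only inequalities in place of its defining equation. In the language of Grimm et al. [11], our goals reduce every value equivalence class to a point.

**Proof techniques.** Proposition 2 is in the tradition of comparison arguments for M-matrices [12]. Lemma 2 rests on the classical principle that a minimum of excessive measures is excessive, and Corollary 1 uses the standard construction of a chain watched on a subset [13, 14]. Our lower bounds use the two-point method [15] and a standard argument for widths [16]. Proposition 1(a) adapts a gating idea from memorisation by neural networks [17, 18].

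## 6 Conclusion

For penalty goals and responsive agents, $Q$-values determine the world model in every environment. In finite MDPs, the number of goals and the first-order error constants are optimal.

**Future directions.** We have not characterised all goal sets that identify every MDP. We also do not know whether the factor $(1-\gamma)^{-2}$ in Theorem 3 is necessary.

## A Proofs

### A.1 Proof of Theorem 1(a)

The following comparison principle drives all three theorems, so we prove it on an arbitrary measurable space.

**Proposition 2 (Comparison).** *Let $T$ be a non-negative kernel with $T\mathbf 1\le\beta<1$, and put $G=\sum_{t\ge0}T^t$. Let $\mathcal F$ be order determining, and suppose bounded measurable functions $D_f$ satisfy*

$$f\le D_f\le f+TD_f\qquad\forall f\in\mathcal F.$$

*(a) Let $v$ be a finite signed measure and $\xi$ a finite non-negative measure. If $vD_f\le\xi f$ for all $f\in\mathcal F$, then $vG\le\xi G$.*

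*(b) On a finite space with $\mathcal F=\{\delta_g\}$, every row vector $v$ satisfies $|v|\le|vD|\,G$. Hence $D$ is invertible and $\|D^{-1}\|_\infty\le1/(1-\beta)$.*

*Proof.* **Part (a).** Define the slack $B_f:=f+TD_f-D_f\ge0$. Since $G(I-T)=I$, we have

$$GB_f=Gf-D_f. \tag{6}$$

Writing $u=vG$ and integrating (6) against $v$ gives $uf=vD_f+uB_f$.

Suppose that $u\le\rho G$ for some finite measure $\rho\ge0$. Using $B_f\ge0$, then (6), then $D_f\ge f$, we obtain

$$\begin{aligned}
uf&\le\xi f+\rho GB_f\\
&=\xi f+\rho Gf-\rho D_f\\
&\le(\xi+\rho G-\rho)f=(\xi+\rho TG)f .
\end{aligned}$$

As $\mathcal F$ is order determining, we have shown

$$u\le\rho G\quad\Longrightarrow\quad u\le\xi+\rho TG. \tag{7}$$

Now put $\rho_j=\xi+|v|T^j$. Then $u\le|v|G\le\rho_0G$. Since $\xi+\xi TG=\xi G$, we also have $\xi+\rho_jTG=\rho_{j+1}G$. Induction using (7) gives

$$u\le\xi G+|v|T^jG\qquad\forall j\ge0.$$

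The last term has mass at most $\beta^j\|v\|_1/(1-\beta)$, which tends to zero. Hence $u\le\xi G$.

**Part (b).** Split $w=vD$ into positive and negative parts $w^+$ and $w^-$. Applying part (a) to $(v,w^+)$ and to $(-v,w^-)$ gives $-w^-G\le u\le w^+G$. Since $GT\le G$,

$$v=u-uT\le w^+G+w^-GT\le|w|G .$$

The same argument bounds $-v$. Summing over states gives $\|v\|_1\le\|vD\|_1/(1-\beta)$, which proves invertibility and the norm bound. □

*Proof of Theorem 1(a).* By (4), Proposition 2 applies with $T=\gamma P^{\pi_0}$. Suppose $P'$ also satisfies (1) for the $n$ chosen goals. Fix $(s,a)$ and put $v=P_{sa}-P'_{sa}$. Then $v\mathbf 1=0$, and $vM_g=0$ for each chosen goal.

If the omitted goal is a penalty, $vD$ has at most one non-zero entry. If it is the base task, every entry of $vD$ equals $vM_0$. In either case, replacing $v$ by $-v$ if needed, we have $vD\le0$.

Proposition 2(a) with $\xi=0$ gives $vG\le0$. But $vG\mathbf 1=v\mathbf 1/(1-\gamma)=0$, so $vG=0$ and $v=vG(I-T)=0$. For avoidance goals the base values are known, so $n-1$ further goals suffice.

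Conversely, given $n-2$ goals, some $v\ne0$ annihilates $\mathbf 1$ and every $M_g$. If $P_{sa}$ has full support, adding a small multiple of $v$ to it produces a different kernel that satisfies (1). □

#### A.1.1 Supporting Results

**Lemma 1 (Responsiveness).** *The three classes of agents listed after (3) are responsive.*

*Proof.* For the backup (2), let $c=\sup_s(V_f(s)-V_0(s))$. Since $f\ge0$, Equation (1) gives $Q_f\le Q_0+\gamma c$. Applying the backup gives $c\le\gamma c$, so $c\le0$. This is the first inequality in (3).

For the second, let $\pi_0$ attain (2) for the base task. Then

$$\begin{aligned}
V_f(s)&\ge\pi_0(\cdot\mid s)Q_f(s,\cdot)-\Omega_s(\pi_0(\cdot\mid s))\\
&=V_0(s)-\pi_0(\cdot\mid s)\big(Q_0(s,\cdot)-Q_f(s,\cdot)\big).
\end{aligned}$$

An unconditional policy $\pi$ is the special case where $\Omega_s$ is zero at $\pi(\cdot\mid s)$ and infinite elsewhere.

In the third class, $Q_0=V_0=0$, and $V_f\le0$ because rewards are non-positive. The second inequality in (3), with $\pi_0$ uniform, is exactly the stated hypothesis. A softmax satisfies it because it puts more weight on larger $Q$-values. □

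### A.2 Proof of Theorem 1(b)

*Proof.* Proposition 2(b) gives $\|D^{-1}\|_\infty\le1/(1-\gamma)$. Lemma 2 below gives the bound $1+\gamma$ for optimal agents with avoidance goals.

By assumption, $\|\hat Z_{sa}-Z_{sa}\|_1\le\epsilon$. Backups are 1-Lipschitz and a maximum over actions is at most the corresponding sum, so

$$\|\hat D-D\|_\infty\le\gamma\max_s\sum_a\sum_g\big(|\hat Q_g-Q_g|+|\hat Q_0-Q_0|\big)(s,a)\le\gamma m\epsilon. \tag{8}$$

Every row vector $v$ therefore satisfies

$$\|v\|_1\le\kappa\|vD\|_1\le\kappa\|v\hat D\|_1+\kappa\gamma m\epsilon\|v\|_1 .$$

Thus $\hat D$ is invertible and $\|v\|_1\le\kappa\|v\hat D\|_1/(1-\kappa\gamma m\epsilon)$. For $v=\hat P_{sa}-P_{sa}$,

$$v\hat D=(\hat Z_{sa}-Z_{sa})-P_{sa}(\hat D-D),$$

which has norm at most $(1+\gamma m)\epsilon$. □

#### A.2.1 Supporting Results

**Lemma 2.** *For an optimal agent with avoidance goals on a finite MDP, $\|D^{-1}\|_\infty\le1+\gamma$.*

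*Proof.* By contraction of the Bellman optimality operator, $D$ is the unique solution of

$$D(s,g)=\delta_{sg}+\gamma\min_a(P_{sa}D)(g). \tag{9}$$

Let $\mathcal K$ be the compact convex set of non-negative $n\times n$ matrices with row sums at most $1$. For $K\in\mathcal K$, define

$$G_K=(I-\gamma K)^{-1},\qquad W_K(s,g)=\min_a(P_{sa}G_K)(g),\qquad\Phi(K)=W_K(I-\gamma K).$$

We claim that $\Phi(K)\in\mathcal K$. Fix $s,g$, choose $a$ attaining the minimum, and put $\mu=P_{sa}G_K$. Then $W_K(s,\cdot)\le\mu$, with equality at $g$. Hence

$$\Phi(K)(s,g)\ge\mu(g)-\gamma(\mu K)(g)=P_{sa}(g)\ge0.$$

Since $(I-\gamma K)\mathbf 1\ge0$, we also have

$$\Phi(K)(s,\cdot)\mathbf 1\le\mu(I-\gamma K)\mathbf 1=1.$$

The map $\Phi$ is continuous, so Brouwer's fixed-point theorem gives $K\in\mathcal K$ with $\Phi(K)=K$. Then $W_K=KG_K$, so $G_K=I+\gamma W_K$ solves (9). Therefore $D^{-1}=I-\gamma K$, whose norm is at most $1+\gamma$. □

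### A.3 Proof of Theorem 1(c)

*Proof.* Throughout, the agent is optimal, and $e_s$ is the unit row vector at $s$.

**(i) Blocks.** A *block* is a finite MDP with $m$ actions, a base reward, and a state $b$ that no transition enters. Put $\zeta=e_bD^{-1}$. Column $b$ of $D$ is $\delta_b$, so $\zeta(b)=(\zeta D)(b)=1$.

For avoidance goals, let every action lead from $b$ to an absorbing state $c$. Then $\zeta=e_b-\gamma e_c$ and $\|\zeta\|_1=1+\gamma$.

For a general base task, take a star $X$ with a centre and $k\ge1/\gamma$ leaves. Under every action, leaves move to the centre and the centre moves to a uniformly random leaf. Call this transition matrix $P_X$. Add an absorbing state $t$ and the state $b$. At $b$, action 1 leads to a uniformly random leaf and all other actions lead to $t$. Set

$$\tau=\frac1{k(1-\gamma^2)},\qquad r_0=-(1-\gamma)\tau\,\delta_t .$$

Then $V_0(b)=0$. With a penalty on a leaf, all actions at $b$ have value $-\tau$. With a penalty on the centre, action 1 has value $-\gamma/(1-\gamma^2)\le-\tau$ and the others have value $-\tau$. Penalties on $b$ or $t$ leave the value of $b$ at zero. So

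$$D(b,\cdot)=e_b+\gamma\tau\mathbf 1_X^\top .$$

The rows of $D$ indexed by $X$ are those of $(I-\gamma P_X)^{-1}$, extended by zero. It follows that $\zeta=e_b-\gamma\tau\mathbf 1_X^\top(I-\gamma P_X)$, and

$$\|\zeta\|_1=1+\gamma\tau\big[(k-\gamma)+(\gamma k-1)\big]=1+\frac{\gamma(1-1/k)}{1-\gamma}.$$

This increases to $1/(1-\gamma)$ as $k\to\infty$. The claimed lower bound is increasing in $\kappa$. In both cases it therefore suffices to prove it for $\kappa=\|\zeta\|_1\le1/(1-\gamma)$.

**(ii) A family of kernels.** Take disjoint copies $B_i^+,B_i^-$ of the block for $i=0,\dots,m$. Add states $x,y,o$ with zero base reward, where $o$ is absorbing. For the avoidance block this gives $4m+7$ states.

Each copy is closed under transitions, so its values do not depend on the transitions out of $x$ and $y$. Write $\zeta_i^\pm$ and $b_i^\pm$ for the copies of $\zeta$ and $b$, and define

$$z_i=\tfrac12(\zeta_i^+-\zeta_i^-),\qquad u_i=\tfrac12(e_{b_i^+}-e_{b_i^-}).$$

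Then $z_i\mathbf 1=0$, $z_iM_0=0$, $z_iD=u_i$, $\|z_i\|_1=\kappa$ and $\|u_i\|_1=1$. Put

$$p=\frac{1-\kappa\epsilon}{1+\kappa\gamma m\epsilon},\qquad z=z_0-\gamma p\sum_{i=1}^mz_i,$$

so that $\epsilon\|z\|_1=\kappa\epsilon(1+\gamma pm)=1-p$. For $|\theta|\le\epsilon$ and actions $i=1,\dots,m$, set

$$\begin{aligned}
P^\theta_{yi}&=\theta z_i+\epsilon|z_i|+2\epsilon\sum_{1\le j\le m,\ j\ne i}|z_j|+\big(1-(2m-1)\kappa\epsilon\big)e_o,\\
P^\theta_{xi}&=\theta z+\epsilon|z|+p\,e_y .
\end{aligned}$$

These are probability vectors because $2m\kappa\epsilon\le1$.

**(iii) Their values.** The base value $Q_0(y,i)$ depends on neither $\theta$ nor $i$. Consequently $Q_0$ is independent of $\theta$ everywhere, and

$$Z^\theta_{yi}=Z^0_{yi}+\theta u_i,\qquad D^\theta(y,g)=\delta_{yg}+\gamma\min_iZ^\theta_{yi}(g).$$

For $g=b_i^\pm$ with $i\ge1$, the entry $Z^\theta_{yj}(g)$ equals $P^\theta_{yj}(g)$. This is $(\epsilon\pm\theta)/2$ if $j=i$ and $\epsilon$ otherwise, so action $i$ attains the minimum. No other entry depends on $\theta$. Hence

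$$D^\theta(y,\cdot)=D^0(y,\cdot)+\gamma\theta\sum_{i=1}^mu_i .$$

At $x$, for every action $a$, we obtain

$$Z^\theta_{xa}-Z^0_{xa}=\theta\Big(u_0-\gamma p\sum_{i=1}^mu_i\Big)+p\gamma\theta\sum_{i=1}^mu_i=\theta u_0 .$$

The $Q$-values of $P^0$ are thus $\epsilon$-approximate for both $P^{\epsilon}$ and $P^{-\epsilon}$. At $x$, these two kernels differ by $2\epsilon\|z\|_1=2(1-p)$. Any estimator errs on one of them by at least

$$1-p=\frac{\kappa(1+\gamma m)\epsilon}{1+\kappa\gamma m\epsilon}.\qquad\square$$

### A.4 Proof of Corollary 1

*Proof.* Let $Y=\mathcal S\setminus X$ and $T=\gamma P^{\pi_0}$. Equation (4) gives $D_{YX}\le T_{YX}D_{XX}+T_{YY}D_{YX}$. Hence

$$D_{YX}\le JD_{XX},\qquad J:=(I-T_{YY})^{-1}T_{YX}\ge0.$$

Since $T_{YX}\mathbf 1\le(I-T_{YY})\mathbf 1$, we have $J\mathbf 1\le\mathbf 1$. Applying (4) on $X$ now gives

$$I\le D_{XX}\le I+(T_{XX}+T_{XY}J)D_{XX},$$

and the matrix in parentheses has row sums at most $\gamma$. By Proposition 2(b), $\|D_{XX}^{-1}\|_\infty\le1/(1-\gamma)$.

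Restricted to $X$, we have $Z_{sa}=P_{sa}D_{XX}$. The perturbation argument of Appendix A.2 therefore applies unchanged. □

### A.5 Proof of Proposition 1

*Proof.* **Part (a).** Choose states $x,y^+,y^-$ and make the remaining set $C$ of states absorbing. Let $E$ be the space of sum-zero vectors on $C$, which has dimension $n-4\ge8$. Let $\rho_g$ be the orthogonal projection of $r_g|_C$ onto $E$. For almost every goal set, any $n-4$ of the $\rho_g$ are linearly independent.

Choose $z\in E$ with $z\cdot\rho_g>0$ for four goals and $z\cdot\rho_g<0$ for four others. After a small perturbation, $z\cdot\rho_g\ne0$ for every goal. Each sign class has at most $n-4$ members, so there are $w_+,w_-\in E$ with

$$w_\pm\cdot\rho_g=r_g(y^-)-r_g(y^+)\qquad\text{whenever }\pm z\cdot\rho_g>0 .$$

Rescale $z$ so that $|z\cdot\rho_g|>|(w_+-w_-)\cdot\rho_g|$ for all $g$.

Let $\nu$ be uniform on $C$ and let $\eta=(1-\gamma)/\gamma$. Give $y^+$ the transitions $\nu+\eta(z+w_+)$ and $\nu+\eta w_-$. Give $y^-$ the transitions $\nu+\eta z$ and $\nu$. Any further actions are duplicates. These are probability vectors for $\gamma$ close to $1$.

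Since $M_g=r_g/(1-\gamma)$ on $C$,

$$\begin{aligned}
M_g(y^+)-M_g(y^-)={}&r_g(y^+)-r_g(y^-)\\
&+\max\{(z+w_+)\cdot\rho_g,\ w_-\cdot\rho_g\}-\max\{z\cdot\rho_g,\ 0\}=0
\end{aligned}$$

for every goal. Sending $x$ to $y^+$ or to $y^-$ therefore gives identical optimal $Q$-values.

**Part (b).** Take states $x_j,y_j$ for $j=1,2,3$, and put

$$v=\sum_j(e_{x_j}-e_{y_j}),\qquad u_j=v-3(e_{x_j}-e_{y_j}).$$

Each $u_j$ has no zero entries, and its positive and negative parts both have mass $4$. Also $u_1+u_2+u_3=0$.

With probability $3/(4\gamma)$, action $j\le3$ moves from $s$ to $y_j$ if $u_j(s)>0$, and to $x_j$ otherwise. With the remaining probability it moves to a uniformly random state. Action 4 always moves to a uniformly random state. The transition matrix $P_j$ of action $j\le3$ satisfies $\gamma u_jP_j=3(e_{y_j}-e_{x_j})$, so $v(I-\gamma P_j)^{-1}=u_j$.

For any reward $r$, the map $\pi\mapsto v(I-\gamma P^\pi)^{-1}r$ is continuous on the connected set of stationary stochastic policies. It takes the three values $u_jr$, which sum to zero, so it vanishes somewhere.

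Choose such a policy for each goal. Then $vM_g=0$ for all $g$, and adding $v/6$ to any row of action 4 preserves (1). □

### A.6 Proof of Theorem 2

*Proof.* **(i) Identification.** Suppose $P'$ also satisfies (1), and put $v=P_{sa}-P'_{sa}$. Then $vD_f=0$ for all $f$. Apply Proposition 2(a) to $v$ and to $-v$, with $T=\gamma P^{\pi_0}$ and $\xi=0$. This gives $vG=0$, hence $v=vG(I-T)=0$.

**(ii) The three families.** Regard $\mu$ as a finite signed Borel measure on $\mathbb R^d$, and suppose $\mu f\ge0$ for all $f\in\mathcal F$.

In cases (a) and (b), the penalties have the form $f_{g,k}(s)=\varphi((s-g)/\sigma_k)$, with $\varphi\ge0$ and $0<\int\varphi<\infty$. We have $\mu f_{g,k}\ge0$ for every $g\in\mathbb R^d$, by continuity in the Gaussian case. For continuous, compactly supported $\psi\ge0$, Fubini's theorem and dominated convergence give

$$0\le\sigma_k^{-d}\int\psi(g)\,\mu f_{g,k}\,dg=\iint\psi(s-\sigma_kz)\varphi(z)\,dz\,\mu(ds)\ \longrightarrow\ \Big(\int\varphi\Big)\mu\psi .$$

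Hence $\mu\ge0$.

In case (c), every open set is a countable disjoint union of half-open dyadic cubes, so $\mu$ is non-negative on open sets. Outer regularity of $|\mu|$ extends this to all Borel sets. □

### A.7 Proof of Theorem 3

*Proof.* **Part (a).** Write $H=1/(1-\gamma)$ and $h=1/k=L^{-1/d}$. If $\Lambda hH^2>1/2$, the claimed bound exceeds $2$ and holds trivially. Assume otherwise.

Iterating (4) gives $0\le D_C\le\sum_t(\gamma P^{\pi_0})^t\mathbf 1_C$, so $\sum_CD_C\le H$. Define the row vector

$$\eta(C)=\Lambda h\int D_C(s)\,ds,\qquad\text{so that}\qquad\|\eta\|_1\le\Lambda hH\le\frac{1-\gamma}2 .$$

Suppose $s$ and $\tilde s$ lie in the same cube. Since $Q_C(s,a)=-P_{sa}D_C$, the Lipschitz condition gives $|Q_C(s,a)-Q_C(\tilde s,a)|\le\eta(C)$ for all $a$ and $C$. The backup is 1-Lipschitz and is the same at both states, so $|D_C(s)-D_C(\tilde s)|\le\eta(C)$.

Put $\bar D(C',C)=D_C(s_{C'})$. For any probability measure $\mu$ with vector of cube masses $\bar\mu$, it follows that

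$$|\mu D_C-(\bar\mu\bar D)(C)|\le\eta(C). \tag{10}$$

Let $\bar P(C',C)=P^{\pi_0}(C\mid s_{C'})$, and let $\mathbf 1\eta$ be the matrix with every row equal to $\eta$. Equations (4) and (10) give

$$I\le\bar D\le I+\gamma\bar P\bar D+\mathbf 1\eta\le I+(\gamma\bar P+\mathbf 1\eta)\bar D,$$

where the last step uses $\bar D\ge I$. The matrix in parentheses has row sums at most $(1+\gamma)/2$. By Proposition 2(b),

$$\|v\|_1\le2H\|v\bar D\|_1\qquad\forall v. \tag{11}$$

Let $\bar p$ be the vector of cube masses of $P_{sa}$. As in (8), $\|\hat D-\bar D\|_\infty\le\gamma m\epsilon$. Together with (10), this gives

$$\|\bar p\hat D-\hat Z_{sa}\|_1\le\|\eta\|_1+(1+\gamma m)\epsilon .$$

The minimiser $\hat p$ of (5) satisfies the same bound. Therefore

$$\|(\hat p-\bar p)\bar D\|_1\le2\|\eta\|_1+2(1+\gamma m)\epsilon+2\gamma m\epsilon\le2\Lambda hH+6m\epsilon .$$

By (11), $\|\hat p-\bar p\|_1\le4\Lambda hH^2+12m\epsilon H$. Replacing the true density by its average on each cube adds at most $\Lambda h\le\Lambda hH^2$, which proves the claim.

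**Part (b).** Fix a non-zero, 1-Lipschitz function $\psi$ on $\mathbb R^d$ that is supported in $[0,1]^d$ and has integral zero. Then $|\psi|\le1$.

Let $j=\lceil(2L)^{1/d}\rceil\le3L^{1/d}$, and partition $[0,1]^d$ into $N=j^d\ge2L$ equal cubes with lower corners $x_i$. For $c\in[-1,1]^N$, define

$$\phi_c(s)=A\sum_{i=1}^Nc_i\,\psi\big(j(s-x_i)\big),\qquad A=\min(1,\Lambda/j).$$

This function is $\Lambda$-Lipschitz, is bounded by $1$ in absolute value, and has integral zero.

Let $M_g$ be the functions in (1) for the kernel whose transitions are all uniform. Consider the polytope

$$\Big\{c\in[-1,1]^N:\int\phi_cM_g=0\ \ \forall g\Big\}.$$

It contains $0$ and is cut out of the cube by at most $L$ equations. It therefore has a vertex $c$ with at least $N-L\ge N/2$ coordinates equal to $\pm1$.

The two kernels with densities $1\pm\phi_c(s')$ belong to $\mathcal P_\Lambda$. Both satisfy (1) with the values of the uniform kernel, so by uniqueness of the Bellman fixed point they have the same $Q$-values. Any estimator errs on one of them by at least

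$$\int|\phi_c|\ \ge\ \frac A2\int|\psi|\ \ge\ \frac16\Big(\int|\psi|\Big)\min\big(1,\Lambda L^{-1/d}\big).\qquad\square$$
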